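# Doubly robust estimation and inference for the log-concave projection of an arbitrary counterfactual distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Log-concavity makes it possible to estimate a counterfactual density without choosing a bandwidth, but the existing guarantees assume that the constraint is true. We remove this assumption. Our target is the log-concave projection of the counterfactual distribution, which need only satisfy a moment bound and need not have a density. The main tool is a deterministic theorem: between any two fixed quantiles, the univariate log-concave projection is Lipschitz at every scale, although globally it is only Hölder-1/4. We deduce a finite-sample bound showing that the doubly robust log-concave estimator has the same local rates as under correct specification, plus an explicit tail term. We also construct simultaneous confidence bands that are valid without a shape constraint and whose width adapts at every point. Lower bounds show that the dependence on the local shape, the nuisance errors and the tails is optimal up to logarithmic factors. At a smooth point, the minimax rate under $q$ moments is $d^{4/5}+d^{1-1/q}$, where $d$ is $n^{-1/2}$ plus the product of the nuisance errors.

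## 1 Introduction

A treatment can change the spread or the skewness of an outcome and leave its mean untouched. Counterfactual densities reveal such effects, but inference for them is difficult. Smoothing methods give intervals that are valid for a smoothed or parametric approximation of the density (Kennedy, Balakrishnan and Wasserman, 2023). Honest intervals for the density itself cannot adapt to unknown smoothness (Low, 1997).

Ham, Westling and Doss (2024), henceforth HWD, proposed log-concavity as a way around this difficulty. They isotonize a doubly robust estimator of the counterfactual distribution function and apply the log-concave projection of Dümbgen, Samworth and Schuhmacher (2011). When the true density is log-concave and locally smooth, they obtain a pointwise limit law and confidence intervals.

HWD leave two questions open. They expect, but do not prove, that their theory extends to the projection of a distribution that is not log-concave. They also propose a confidence band without a coverage guarantee. The first question is pressing in causal problems, because a counterfactual distribution is a mixture over covariate strata and mixing does not preserve log-concavity.

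What is known about misspecification suggests a large loss. Barber and Samworth (2021) showed that the projection is Hölder-1/4 from Wasserstein distance to Hellinger distance, and that this exponent is sharp. Even for bounded data, the Hellinger error of the maximum likelihood estimator (MLE) can deteriorate from $n^{-2/5}$ to $n^{-1/4}$. The local theory of Dümbgen and Rufibach (2009) and Balabdaoui, Rufibach and Wellner (2009), and the bands of Walther et al. (2022), all assume a log-concave truth. Kim, Guntuboyina and Samworth (2018) allow densities close to log-affine, and Balabdaoui et al. (2013) treat the misspecified discrete problem.

In this paper we show that the loss is concentrated in the extreme tails. Suppose that two distributions $P$ and $Q$ satisfy $|P(J)-Q(J)|\le\kappa_0+\kappa_1P(J)$ for all intervals $J$. Theorem 1 states that their projections satisfy the same inequality between fixed quantiles, up to a constant factor and a tail term. Neither distribution needs to be log-concave, continuous or empirical.

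This has three statistical consequences.

1. The estimator of HWD attains the local rate determined by the shape of the projection, simultaneously at all points between fixed quantiles (Theorem 2).
2. There are finite-sample confidence bands of the same width whose validity requires no shape constraint (Theorem 3).
3. These rates cannot be improved beyond logarithmic factors. At smooth points, misspecification leaves the rate unchanged exactly when there are at least five moments. Rate double robustness fails if the outcome model is controlled only in an unweighted norm (Theorem 4).

To our knowledge, the first two statements are new for the ordinary log-concave MLE as well. We do not derive limit distributions.

The closest analogue of Theorem 1 is the contraction theorem of Yang and Barber (2019) for isotonic projection, which also yields bands under misspecification; see also Jankowski (2014). The log-concave projection has no min–max formula. We instead differentiate it along a line segment and find that the derivative is a weighted least squares projection onto linear splines. Geometric decay of such projections in the unweighted case goes back to Ciesielski (1963). The new difficulty is that the weight may fall by an arbitrarily large factor between two knots.

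Section 2 defines the parameter and Section 3 the estimator. Section 4 states the stability theorem. Section 5 gives the rates, the bands and the lower bounds. All proofs are in the supplementary material that follows.

## 2 Causal setup

### 2.1 Notation

We observe $n\ge3$ independent copies of $(\mathbf X,A,Y)$, where $\mathbf X$ is a vector of covariates, $A\in\{0,1\}$ and $Y\in\mathbb R$. Fix a treatment level $a$, and put
$$\pi_a(\mathbf x)=\mathbb P(A=a\mid\mathbf X=\mathbf x),\qquad \Phi_a(J\mid\mathbf x)=\mathbb P(Y\in J\mid \mathbf X=\mathbf x,A=a).$$
We write $\mathbb P_n$ for the empirical measure and $\|\cdot\|$ for the $L_2$ norm under the law of the data. Intervals include points and half-lines. The notation $x\lesssim y$ means $x\le Cy$, with $C$ depending only on the parameters named in the result concerned.

Let $\mathcal P_1$ be the set of distributions on $\mathbb R$ that have a finite mean and are not point masses. For $P\in\mathcal P_1$, let $\sigma(P)$ be the mean absolute deviation about the mean. Let $\psi^*(P)$ be the upper semicontinuous log-concave density $f$ that maximizes $\int\log f\,dP$.

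For a log-concave density $f$, write $f(I)=\int_If$. For $\beta\in(0,1/2)$, let $\mathcal B_\beta(f)$ be the closed interval between its $\beta$ and $1-\beta$ quantiles. Its *local modulus* at a point $y$ and noise level $d$ is
$$\rho(f,y;d)=\inf_{r>0}\Big\{\Delta_f(y,r)+\frac{d}{\sqrt{rf(y)}}\Big\},\qquad \Delta_f(y,r)=\log\frac{f(y)^2}{f(y-r)f(y+r)}.$$
This is a log-concave version of the benchmark of Cai, Low and Xia (2013).

On $\mathcal B_\beta(f)$ we always have $d\le\rho\lesssim d^{2/3}$ for small $d$. If $\Delta_f(y,r)\lesssim r^k$ for small $r$, then $\rho\lesssim d^{2k/(2k+1)}$. At $d=n^{-1/2}$ this is the rate $n^{-k/(2k+1)}$ of HWD. If $\log f$ is affine near $y$, then $\rho$ is of order $d$.

### 2.2 Causal parameter and its identification

Let $Y^a$ be the potential outcome and $P_a$ its distribution. Our parameter is
$$p_a=\psi^*(P_a).$$
It equals the counterfactual density whenever that density is log-concave.

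**Assumption I.**

- **(I1)** $Y=Y^a$ when $A=a$.
- **(I2)** $A$ and $Y^a$ are independent given $\mathbf X$.
- **(I3)** $\pi_a\ge1/K$.
- **(I4)** $\|Y^a\|_{L_q}\le1$ for some $q\in(2,\infty]$, and $\sigma(P_a)\ge\sigma_0>0$.

Conditions (I1)–(I3) give $P_a(J)=\mathbb E\,\Phi_a(J\mid\mathbf X)$. The bound $1$ in (I4) is a choice of units. After an affine transformation, every log-concave law satisfies (I4) for each finite $q$, with $\sigma_0$ depending only on $q$. Some tail condition is unavoidable, because the projection preserves the mean (Bahadur and Savage, 1956).

## 3 Estimation

### 3.1 One-step estimator

Let $\widehat\pi_a$ and $\widehat\Phi_a$ be nuisance estimators computed from an independent sample. We treat them as fixed. The one-step estimator of $P_a$ is the signed measure
$$\widehat P_a(J)=\mathbb P_n\Big[\frac{I(A=a)}{\widehat\pi_a(\mathbf X)}\big\{I(Y\in J)-\widehat\Phi_a(J\mid\mathbf X)\big\}+\widehat\Phi_a(J\mid\mathbf X)\Big].$$
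Fix $\alpha\in(0,1/2)$ and set $\lambda_n=\{\log(6n^2/\alpha)/n\}^{1/2}$.

**Assumption E.** For some $\varepsilon\ge0$ and $\delta\in[0,1]$:

- **(E1)** $\widehat\pi_a\ge1/K$ and $\|\pi_a/\widehat\pi_a-1\|\le\varepsilon$.
- **(E2)** Each $\widehat\Phi_a(\cdot\mid\mathbf x)$ is a probability measure, and for every interval $J$,
$$\|\widehat\Phi_a(J\mid\cdot)-\Phi_a(J\mid\cdot)\|\le\delta\{P_a(J)^{1/2}+\lambda_n\}.$$

Condition (E2) involves only conditional distribution functions. Suppose that conditional densities $\eta,\widehat\eta$ and a marginal density $\bar\eta$ exist. By the Cauchy–Schwarz inequality, (E2) then follows from $\mathbb E\int(\widehat\eta-\eta)^2/\bar\eta\,dy\le\delta^2$.

Sampling error and nuisance error combine into the single noise level
$$d_n=18K\lambda_n+\varepsilon\delta .$$
Let $Y_{\min}$ and $Y_{\max}$ be the extreme outcomes among the units with $A_i=a$.

**Lemma 1.** *Suppose that (I1)–(I3) and Assumption E hold and that $d_n\le1$. With probability at least $1-\alpha$,*
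$$|\widehat P_a(J)-P_a(J)|\le d_n\{P_a(J)^{1/2}+\lambda_n\}\quad\text{for all intervals }J,\tag{1}$$
*and $P_a([Y_{\min},Y_{\max}])\ge1-2K\lambda_n^2$.*

### 3.2 Monotone correction and projection

We use the estimator of HWD, with the continuous isotonic regression that their grid approximates.

- **(S1)** Truncate $y\mapsto\widehat P_a((-\infty,y])$ to $[0,1]$.
- **(S2)** Take its right-continuous isotonic regression on $[Y_{\min},Y_{\max})$ (Groeneboom and Jongbloed, 2010). Extend it by $0$ on the left and $1$ on the right, and call the resulting distribution $\widehat P^c_a$.
- **(S3)** Set $\widehat p_{a,n}=\psi^*(\widehat P^c_a)$.

These steps use none of the constants in Assumptions I and E.

## 4 Stability of the log-concave projection

Let $P$ and $Q$ have distribution functions $F$ and $G$. With the convention $0/0=0$, define
$$w=\min\Big\{\frac{F+G}2,\,1-\frac{F+G}2\Big\},\qquad z=\frac{G-F}{\sqrt w},$$
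$$T(P,Q)=\sup_y|z(y)|+\Big\{\frac1{\sigma(P)}\int z(y)^2\,dy\Big\}^{1/2}.$$
Since $z^2\le4w$, this affine-invariant quantity is finite whenever both means are finite.

**Theorem 1.** *For every $\beta\in(0,1/2)$ there are constants $c,C>0$ with the following property. Let $P,Q\in\mathcal P_1$ have projections $f,g$, and suppose that $T(P,Q)\le c$. Suppose also that, for some $\kappa_0\ge0$ and $\kappa_1\in[0,1/2]$,*
$$|P(J)-Q(J)|\le\kappa_0+\kappa_1P(J)\quad\text{for all intervals }J\subset\mathcal B_{\beta/2}(f).$$
*Then*
$$|f(I)-g(I)|\le C\big[\kappa_0+\{\kappa_1+T(P,Q)\}f(I)\big]\quad\text{for all intervals }I\subset\mathcal B_\beta(f).$$

A concave function is an infimum of affine functions, so the theorem transfers concave moduli of continuity from the input to the output. The tail term is multiplied by $f(I)$, and hence is not amplified when we pass to short intervals. This gives a pointwise bound.

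**Corollary 1.** *For every $\beta\in(0,1/2)$ there are constants $c,C>0$ with the following property. Let $P,Q\in\mathcal P_1$ have projections $f,g$. Suppose that $d>0$, $b\ge0$, $d+b+T(P,Q)\le c$, and*
$$|P(J)-Q(J)|\le d\{P(J)^{1/2}+d\}+b\{P(J)+d\}\quad\text{for all intervals }J.\tag{2}$$
*Then, for every $y\in\mathcal B_\beta(f)$,*
$$\Big|\log\frac{g(y)}{f(y)}\Big|+\rho(g,y;d)\le C\{\rho(f,y;d)+b+T(P,Q)\}.$$

The leading term depends on $P$ only through its projection. Atoms, gaps and oscillations of $P$ do not enter it. Both results are deterministic, so they apply to any preliminary estimator of a distribution function.

## 5 Rates of convergence and confidence bands

In Theorems 2 and 3, constants depend only on $(\beta,q,\sigma_0,K,\alpha)$. With $1/\infty=0$, define
$$\tau_n=d_n^{\,1-1/q}(\log n)^{1/(2q)}.$$

### 5.1 Rates of convergence

**Theorem 2.** *Suppose that Assumptions I and E hold and that $\tau_n\le c$. With probability at least $1-2\alpha$,*
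$$\Big|\log\frac{\widehat p_{a,n}(y)}{p_a(y)}\Big|\le C\{\rho(p_a,y;d_n)+\tau_n\}\quad\text{for all }y\in\mathcal B_\beta(p_a).$$
*If (E2) holds with $P_a(J)$ in place of $P_a(J)^{1/2}$, then $\rho(p_a,y;d_n)$ may be replaced by $\rho(p_a,y;\lambda_n)$.*

We now discuss the result. Suppose that $\varepsilon\delta\lesssim\lambda_n$, which is slightly weaker than the usual product condition for the average treatment effect. For $q>5$, the error is of order $(\log n/n)^{2/5}$ wherever $\log p_a$ has a bounded second derivative. This is the optimal uniform rate that Dümbgen and Rufibach (2009) obtained for a directly observed log-concave sample. For bounded outcomes, the error falls to $(\log n/n)^{1/2}$ inside intervals on which $\log p_a$ is affine.

The second statement uses a global analogue of the Lipschitz-type nuisance condition of HWD. For bounded outcomes, the nuisance errors then contribute only an additive term of order $\varepsilon\delta$.

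Taking $\pi_a=\widehat\pi_a=1$ gives the corresponding bound for the ordinary log-concave MLE under misspecification.

### 5.2 Construction of confidence bands

Our first band inverts (1), in the manner of Hengartner and Stark (1995) and Walther et al. (2022). We do not intersect the confidence set with the log-concave class. We project each of its members instead.

Let $\mathcal C_n$ be the set of $Q\in\mathcal P_1$ with $\|Y\|_{L_q(Q)}\le1$ for which (1) holds with $Q$ in place of $P_a$. Define
$$\widehat\ell_n(y)=\inf_{Q\in\mathcal C_n}\psi^*(Q)(y),\qquad \widehat u_n(y)=\sup_{Q\in\mathcal C_n}\psi^*(Q)(y).$$
Our second band is computed from the fitted density and has a closed form.

**Theorem 3.** *Suppose that Assumptions I and E hold and that $d_n\le1$.*

*(a) With probability at least $1-\alpha$, we have $\widehat\ell_n\le p_a\le\widehat u_n$ on $\mathbb R$. If $d_n\le c$, then on the same event*
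$$\log\frac{\widehat u_n(y)}{\widehat\ell_n(y)}\le C\{\rho(p_a,y;d_n)+d_n^{\,1-1/q}\}\quad\text{for all }y\in\mathcal B_\beta(p_a).$$

*(b) If $\tau_n\le c$, then with probability at least $1-2\alpha$, for all $y\in\mathcal B_\beta(\widehat p_{a,n})$,*
$$\Big|\log\frac{\widehat p_{a,n}(y)}{p_a(y)}\Big|\le C\{\rho(\widehat p_{a,n},y;d_n)+\tau_n\}\le C'\{\rho(p_a,y;d_n)+\tau_n\}.$$

Both bands cover the counterfactual density when it is log-concave, and its projection otherwise. Bands for $p_1-p_0$ and $p_1/p_0$ follow by combining the two arms with a union bound.

The bands require a bound on $\varepsilon\delta$. If we only know that $\varepsilon\delta=O_p(n^{-1/2})$, then using $19K\lambda_n$ for $d_n$ gives asymptotic coverage.

Every constant in the definition of the first band is explicit, but we do not address its computation. The second band is immediate to compute, but its constant comes from the proof and is conservative.

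### 5.3 Lower bounds

We use the structure-agnostic framework of Balakrishnan, Kennedy and Wasserman (2023) and Jin and Syrgkanis (2024). The nuisance estimators are given, and the model contains all laws for which they have the stated accuracy.

For $P\in\mathcal P_1$, consider the reference law under which $\mathbf X$ is uniform on $[0,1]$, $\pi_a=1/2$ and $\Phi_a(\cdot\mid\mathbf x)=P$. The outcome in the other arm is zero. Let the supplied nuisance estimators be exact for this law.

We call $Q$ *confusable* with $P$ if the following two conditions hold.

- $1/2\le dQ/dP\le2$.
- The $n$-fold reference law is within total variation distance $1/4$ of a mixture of $n$-fold laws, each of which has $P_a=Q$ and satisfies (I1)–(I3) and Assumption E with $K=4$.

Suppose that a parameter differs by $\gamma$ at a confusable pair. By the two-point argument, every estimator errs by at least $\gamma/2$ with probability at least $3/8$ under one of these laws. Also, every $(1-\alpha)$ confidence interval that is valid under all of them has length at least $\gamma$ with probability at least $3/4-2\alpha$ under the reference law.

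**Theorem 4.** *There is a constant $c>0$, depending only on $\beta$ and $q$, with the following property. Let $0<\varepsilon\le c$ and $n^{-1/2}\le\delta\le c$, and put $d=n^{-1/2}+\varepsilon\delta$.*

*(a) For every log-concave density $f$ and every $y\in\mathcal B_\beta(f)$, there is a log-concave density $g$, confusable with $f$, such that $|\log\{g(y)/f(y)\}|\ge c\,\rho(f,y;d)$.*

*(b) There is a confusable pair satisfying (I4) with $\sigma_0=1/4$ whose projections are constant on $[-1/4,1/4]$ and differ there by at least $c\,d^{1-1/q}$.*

*(c) Suppose that $\delta\le\varepsilon$ and that the right side of (E2) is replaced by $\delta$. Then there is a confusable pair supported in $[-1,1]$ whose projections differ on $[-1/4,1/4]$ by at least $c\sqrt{\varepsilon\delta}$.*

Part (a) holds at each individual density and uses only log-concave alternatives. Since $d_n\lesssim d\sqrt{\log n}$, the local term in Theorems 2 and 3 is within a factor $\sqrt{\log n}$ of what could be achieved if log-concavity were known.

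Now consider the laws for which $0\in\mathcal B_\beta(p_a)$ and $\Delta_{p_a}(0,r)\le r^2$ for $r\le1/4$, with $\sigma_0$ small. Apply part (a) to a truncated normal density, and combine it with part (b) and Theorem 2. The minimax rate for $p_a(0)$ is, up to logarithmic factors,
$$d^{4/5}+d^{1-1/q},\qquad d=n^{-1/2}+\varepsilon\delta.$$
The two terms exchange roles at $q=5$. The nuisance errors act as a cap of $(\varepsilon\delta)^{-2}$ on the sample size.

Part (c) qualifies the expectation of HWD. The projection depends nonlocally on small tail probabilities. With unweighted control of the outcome model, the product of the nuisance errors is replaced by its square root.

# Supplementary material

## A Tools for log-concave densities

Let $h$ be a log-concave density with distribution function $H$. On the interior of its support,
$$h\ge(\max h)\min(H,1-H),\qquad |(\log h)'|\le h/\min(H,1-H).\tag{3}$$
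The first inequality follows from the monotonicity of $h/H$ and $h/(1-H)$ (Dümbgen and Rufibach, 2009, Lemma A.2). The second follows by integrating the exponential of a tangent to $\log h$.

We use two further standard facts. First, $\max h\le1/\sigma(h)$. Second, if $\max h=1$ and $h(y)\ge\beta$, then
$$h(x)\le C_\beta e^{-c_\beta|x-y|}\quad\text{for all }x.\tag{4}$$

The projection is affine equivariant and preserves the mean. It is continuous from the Wasserstein distance $W_1$ to $L_1$, and $\psi^*(P)$ is dominated by $P$ in the convex order (Dümbgen, Samworth and Schuhmacher, 2011). Theorem 2, Proposition 1 and Lemma 7 of Barber and Samworth (2021) give, with universal constants,
$$\|\psi^*(P)-\psi^*(Q)\|_{L_1}\lesssim\Big\{\frac{W_1(P,Q)}{\sigma(P)}\Big\}^{1/4},\quad|\sigma(P)-\sigma(Q)|\le2W_1(P,Q),\quad\sigma(\psi^*(P))\gtrsim\sigma(P).\tag{5}$$

Suppose that $\mu\in\mathcal P_1$ has finite support and $h=\psi^*(\mu)$. Then $\log h$ is finite exactly on the convex hull of the support, and it is affine between support points. Its *knots* are the two endpoints and the points where its slope changes. A *segment* is the interval between consecutive knots. A *spline* is a continuous function on the convex hull that is affine on each segment.

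The first-order conditions (Dümbgen and Rufibach, 2009, Theorems 2.2 and 2.4; Dümbgen, Samworth and Schuhmacher, 2011, Theorem 2.7) give
$$\int V\,d\mu=\int Vh\ \text{ for every spline }V,\qquad \mu((-\infty,t))\le H(t)\le\mu((-\infty,t])\ \text{ at every knot }t.\tag{6}$$

## B Proofs of theorems and lemmas

### B.1 Lemmas needed for the proof of Theorem 1

**Lemma 2.** *For $L\in\mathbb R$, let*
$$\varrho(L)=\frac{2\int_0^1u(1-u)e^{-Lu}\,du}{\int_0^1u^2e^{-Lu}\,du}.$$
*Then $\varrho(L)\le\min\{1+L_+,\,e^{L_+/2}\}$.*

*Proof.* Let $E$ denote expectation under the density proportional to $u^2e^{-Lu}$ on $[0,1]$. Integrating $\{u^2(1-u)\}'e^{-Lu}$ by parts gives $\varrho=1+L\,E(1-u)$. This proves the first bound, and also the second when $L\le0$.

For $L>0$, Jensen's inequality gives $1+\varrho/2=E(1/u)\ge1/E(u)$. Hence $E(1-u)\le\varrho/(2+\varrho)$, and therefore
$$L\ge\varrho+1-2/\varrho\ge2\log\varrho .$$
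The last inequality is an equality at $\varrho=1$ and follows for $\varrho>1$ by differentiation. ∎

The next lemma bounds the derivative of the projection.

**Lemma 3.** *Let $\mu\in\mathcal P_1$ have finite support, and suppose that $h=\psi^*(\mu)$ has maximum $1$. Let $\Pi$ be the orthogonal projection onto the splines in $L_2(h)$. Fix $0<\beta_1<\beta_2<1/2$ and put $W=\mathcal B_{\beta_1}(h)$.*

*Let $\nu$ be a signed measure of total mass zero on the support of $\mu$, and put $Z(y)=\nu((-\infty,y])$. Suppose that:*

*(i) $|\nu(J)|\le\kappa_0+\kappa_1\mu(J)$ for all intervals $J\subset W$;*

*(ii) $|Z(y)|\le\xi(y)\min\{\mu((-\infty,y]),\mu((y,\infty))\}^{1/2}$, where each of $\sup\xi$, $(\int\xi^2)^{1/2}$ and $\int|Z|$ is at most $\Theta$.*

*Then, with a constant depending only on $\beta_1$ and $\beta_2$, every closed interval $I\subset\mathcal B_{\beta_2}(h)$ satisfies*
$$\Big|\int\Pi1_I\,d\nu\Big|\lesssim\kappa_0+(\kappa_1+\Theta)h(I).$$

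*Proof.* By (3), $\beta_1\le h\le1$ on $W$. The distance from $I$ to either end of $W$ is at least $\vartheta=\beta_2-\beta_1$.

**Step 1: reduction to one segment.** Call a spline a *trapezoid* if it is supported in $W$, takes values in $[0,1]$, and has intervals as its upper level sets. Integrating (i) over the level sets and using (6), we find that every trapezoid $V$ satisfies
$$\Big|\int V\,d\nu\Big|\le\kappa_0+\kappa_1\int Vh.\tag{7}$$

Let $V$ be the sum of those hat functions in the spline basis that are supported in $I$. This is a trapezoid, possibly zero, with $V\le1_I$ and $\Pi V=V$. The remainder $1_I-V$ is a sum of at most four functions $e$. Each takes values in $[0,1]$ and is supported in $I\cap S_0$ for a single segment $S_0$.

Fix such an $e$, and put $U=\Pi e$ and $m=\int eh\le h(I)$. Since $\int U\,d\nu=-\int U'Z$, it suffices to prove
$$\Big|\int U'Z\Big|\lesssim\kappa_0+(\kappa_1+\Theta)m.\tag{8}$$

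Number the segments $S_j=[t_j,t_{j+1}]$ starting from $S_0$. Put $c_j=U(t_j)$ and $\ell_j=|S_j\cap W|$. We give the estimates to the right of $S_0$; those to the left are symmetric.

Because $U$ is affine on $S_0$,
$$\ell_0\sup_{S_0\cap W}U^2\lesssim\int U^2h=\int eUh\le m\sup_{S_0\cap W}|U|.$$
Also $m\le\ell_0$. Hence
$$\sup_{S_0\cap W}|U|\lesssim m/\ell_0\le1.\tag{9}$$

**Step 2: decay away from $S_0$.** Let $u$ be the affine coordinate that runs from $0$ to $1$ on $S_j$, and put
$$A_j=\int_{S_j}u^2h,\qquad D_j=\int_{S_j}u(1-u)h,\qquad\mathcal E_j=\int_{t_j}^\infty U^2h .$$
Consider the spline that vanishes to the left of $t_j$ and equals $U$ to the right of $t_{j+1}$. It is orthogonal to $U-e$. For $j\ge1$, this says
$$c_{j+1}^2A_j+\mathcal E_{j+1}=-c_jc_{j+1}D_j.\tag{10}$$
Thus $|c_{j+1}|\le\frac12\varrho(L_j)|c_j|$, where $L_j=\log\{h(t_j)/h(t_{j+1})\}$.

By Lemma 2, the quantity $|c_j|h(t_j)^{1/2}$ is multiplied at each step by at most $\frac12e^{(L_j)_-/2}$. By unimodality, the total rise of $\log h$ to the right of a point of $W$ is at most $\log(1/\beta_1)$. Therefore
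$$|c_j|h(t_j)^{1/2}\lesssim2^{-(j-i)}|c_i|h(t_i)^{1/2},\qquad1\le i\le j.\tag{11}$$

**Step 3: distant segments.** We claim that, for $j\ge1$,
$$\int_{S_j}|U'Z|\lesssim\Theta|c_j|h(t_j)^{1/2}.$$

If $L_j\le1$, then Lemma 2 gives $\int_{S_j}|U'|\le2|c_j|$. For $y\in S_j$, (6) and (3) give $\mu((y,\infty))\le1-H(t_j)\lesssim h(t_j)$. The claim follows from (ii).

If $L_j>1$, put $\theta=L_j/|S_j|$. Lemma 2 gives $|U'|\le2\theta|c_j|$ on $S_j$. Concavity gives $h(y)\le h(t_j)e^{-\theta(y-t_j)}$ for $y\ge t_j$. Since $(y-t_j)_+$ is a spline, (6) yields
$$\int_{t_j}^\infty\mu((y,\infty))\,dy=\int(y-t_j)_+h(y)\,dy\le h(t_j)/\theta^2 .$$
By (ii) and the Cauchy–Schwarz inequality, $\int_{S_j}|Z|\le\Theta h(t_j)^{1/2}/\theta$. The factors of $\theta$ cancel, which proves the claim.

Summing the claim with the help of (11), we obtain
$$\int_{t_k}^\infty|U'Z|\lesssim\Theta|c_k|h(t_k)^{1/2},\qquad k\ge1.\tag{12}$$

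**Step 4: the case $|S_0|\ge\vartheta$.** Here $\ell_0\ge\vartheta$, so (9) gives $|U'|\lesssim m$ on $S_0$. Thus $\int_{S_0}|U'Z|\lesssim\Theta m$.

We also have $|c_1|\lesssim m\{1+\operatorname{dist}(t_1,W)\}$, so $|c_1|h(t_1)^{1/2}\lesssim m$ by (4). Now (12) with $k=1$, together with its counterpart on the left, proves (8).

**Step 5: the case $|S_0|<\vartheta$.** Here $S_0$ lies in the interior of $W$. Let $k\ge1$ be the first index with $t_{k+1}\ge\sup W$. Then $t_1,\dots,t_k\in W$, so (11) becomes
$$|c_j|\lesssim2^{-(j-i)}|c_i|,\qquad1\le i\le j\le k.\tag{13}$$

We also need decay in $L_1$. If an affine function takes the value $c$ at one end of an interval of length $\ell$, then the integral of its square over that interval is at least $c^2\ell/4$. Hence
$$\mathcal E_j\ge\tfrac14c_j^2\ell_j\min_{S_j\cap W}h,\qquad1\le j\le k.$$
The orthogonality relation of Step 2 with $j=0$ reads $\mathcal E_1=c_1\int_{S_0}(e-U)uh$. By (9), this is $\lesssim|c_1|m$. Thus $\ell_1|c_1|\lesssim m$.

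For $1\le j<k$ we have $D_j\le\frac16\ell_j\max_{S_j}h$. Let $v_j$ be the variation of $\log h$ on $S_j\cap W$. Then (10) gives
$$\ell_{j+1}|c_{j+1}|\le\tfrac23e^{v_j+v_{j+1}}\ell_j|c_j|.$$
Since $\sum_jv_j\le2\log(1/\beta_1)$, this and (9) imply
$$\ell_0|c_1|+\sum_{j=1}^k\ell_j|c_j|\lesssim m.\tag{14}$$
Because $\ell_0+\dots+\ell_k\ge\vartheta$, (13) and (14) give $|c_k|\lesssim m$. By (12), the region to the right of $t_k$ contributes $O(\Theta m)$ to (8).

It remains to treat the segments between $t_k$ and the corresponding knot on the left. Let $\bar Z_j$ be the average of $Z$ over $S_j$. Then
$$\int_{S_j}U'Z=(c_{j+1}-c_j)\bar Z_0+(c_{j+1}-c_j)(\bar Z_j-\bar Z_0).$$
The first terms telescope. The two outer values of $U$ are $O(m)$ and $|\bar Z_0|\le\Theta$, so their sum is $O(\Theta m)$.

For $1\le j<k$, the difference $\bar Z_j-\bar Z_0$ is the $\nu$-integral of the trapezoid that rises on $S_0$, equals $1$ on $[t_1,t_j]$ and falls on $S_j$. By (7), the second terms on the right of $S_0$ have total size
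$$\lesssim\sum_{j=1}^{k-1}|c_j|\{\kappa_0+\kappa_1(\ell_0+\dots+\ell_j)\}\lesssim\kappa_0|c_1|+\kappa_1\Big(\ell_0|c_1|+\sum_{i=1}^k\ell_i|c_i|\Big).$$
Here we exchanged the order of summation and used (13). By (9) and (14), this is $\lesssim\kappa_0+\kappa_1m$. This proves (8). ∎

### B.2 Proof of Theorem 1

We prove the theorem with an arbitrary $\beta'\in(0,\beta)$ in place of $\beta/2$. Constants may depend on both numbers. Write $T=T(P,Q)$.

**Reduction to finite support.** Round toward zero onto the grid $\{j/N:|j|\le N^2\}$, and let $P_N,Q_N$ be the images of $P,Q$. These converge in $W_1$, so their projections converge in $L_1$.

Rounding does not increase $\sup|z|$. The integral of $z^2$ converges by dominated convergence, because $z^2\le4w$ and rounding decreases both tails. Hence $\limsup_NT(P_N,Q_N)\le T$.

The preimage of an interval under rounding is an interval. The hypotheses therefore pass to $P_N,Q_N$ for large $N$, after a slight increase of $\beta'$ and a slight decrease of $\beta$. So we may assume that $P$ and $Q$ have finite support.

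**Preliminary bounds.** We have $\int w\le\sigma(P)+W_1(P,Q)/2$. The Cauchy–Schwarz inequality gives $W_1(P,Q)^2\le T^2\sigma(P)\int w$. Consequently,
$$W_1(P,Q)\le2T\sigma(P)\quad\text{whenever }T\le1.\tag{15}$$
This argument applies to any $Q$ with a finite mean.

Put $P_t=(1-t)P+tQ$ and $f_t=\psi^*(P_t)$. If $c$ is small, then (5) and (15) give, for all $t\in[0,1]$,
$$\|f_t-f\|_{L_1}\le(\beta-\beta')/4,\qquad\max f_t\lesssim1/\sigma(P).\tag{16}$$
Set $\beta_1=(\beta+\beta')/2$ and $\beta_2=(3\beta+\beta')/4$. Then $\mathcal B_\beta(f)\subset\mathcal B_{\beta_2}(f_t)$ and $\mathcal B_{\beta_1}(f_t)\subset\mathcal B_{\beta'}(f)$.

**The derivative along the segment.** For $0<t<1$, the distributions $P_t$ have a common finite support. The function $\varphi_t=\log f_t$ maximizes $\int\varphi\,dP_t-\int e^\varphi$ over a fixed finite-dimensional convex cone.

By (16), $\varphi_t$ is bounded above. Comparison with the uniform density bounds $\int\varphi_t\,dP_t$ below. Hence $\varphi_t$ is bounded, locally uniformly in $t\in(0,1)$. Adding the variational inequalities at $s$ and $t$ gives
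$$\int(\varphi_t-\varphi_s)(e^{\varphi_t}-e^{\varphi_s})\le\int(\varphi_t-\varphi_s)\,d(P_t-P_s).$$
By equivalence of norms in finite dimension, $t\mapsto\varphi_t$ is locally Lipschitz on $(0,1)$.

There are only finitely many possible knot sets. Almost every $t$ is therefore both a point of differentiability and an accumulation point of parameters with the same knot set. At such a $t$, the derivative $\dot\varphi_t$ is a spline.

Put $\nu=Q-P$. Differentiating (6) along these parameters gives $\int V\dot\varphi_tf_t=\int V\,d\nu$ for every spline $V$. Let $\Pi_t$ be the projection onto the splines in $L_2(f_t)$. Then
$$\frac{d}{dt}f_t(I)=\int1_I\dot\varphi_tf_t=\int(\Pi_t1_I)\dot\varphi_tf_t=\int\Pi_t1_I\,d\nu .$$

**Integration.** Fix such a $t$, and choose units in which $\max f_t=1$. In these units $\sigma(P)\lesssim1$, by (16). We apply Lemma 3 with $\mu=P_t$.

Since $P(J)\le P_t(J)+|\nu(J)|$ and $\kappa_1\le1/2$, condition (i) holds with $2\kappa_0$ and $2\kappa_1$. Put $\bar t=\min(t,1-t)$. Both tails of $P_t$ are at least $2\bar tw$. Together with (15), this gives condition (ii) with $\xi=|z|\bar t^{-1/2}$ and $\Theta\lesssim T\bar t^{-1/2}$. Thus, for almost every $t$,
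$$\Big|\frac d{dt}f_t(I)\Big|\lesssim\kappa_0+(\kappa_1+T\bar t^{-1/2})f_t(I).$$

The function $t\mapsto f_t(I)$ is continuous on $[0,1]$, and $\bar t^{-1/2}$ is integrable. Gronwall's inequality gives $f_t(I)\lesssim f(I)+\kappa_0$. Substituting this bound and integrating over $t$ completes the proof. ∎

### B.3 Proof of Corollary 1

Choose units in which $\max f=1$, and write $\rho=\rho(f,y;d)$. The interval $\mathcal B_{\beta/2}(f)$ contains $[y-\beta/2,y+\beta/2]$. By (3), on this interval $f\ge\beta/2$ and $\log f$ is $(2/\beta)$-Lipschitz. Taking $r=d^{2/3}$ shows that $\rho\lesssim d^{2/3}$.

Log-concavity and Jensen's inequality give $1\ge2rf(y)e^{-\Delta_f(y,r)/2}$. So $\Delta_f(y,r)>1$ whenever $rf(y)\ge1$, and hence $\rho\ge d$.

Since $\Delta_f(y,r)$ increases with $r$, we can choose $r\le\beta/2$ such that
$$\Delta+d/\sqrt r\lesssim\rho,\qquad\text{where }\Delta=\Delta_f(y,r).$$
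In particular, $r\gtrsim d^{2/3}$.

By (2), Theorem 1 applies at level $\beta/2$ with
$$\kappa_1=d/\sqrt r+b,\qquad\kappa_0=d\sqrt r+d^2+bd\lesssim r\kappa_1.$$
Every interval $I\subset[y-r,y+r]$ of length $r/6$ therefore satisfies $|g(I)/f(I)-1|\le\zeta$, where $\zeta\lesssim\rho+b+T(P,Q)$. We may assume that $\zeta\le1/2$.

Let $l$ be a supporting line of $\log f$ at $y$. Then $-\Delta\le\log f-l\le0$ on $[y-r,y+r]$. The function $\chi=\log g-l$ is concave. Each interval $I$ as above contains a point where $\chi\ge-\Delta-2\zeta$ and a point where $\chi\le\zeta$.

Let $|x-y|\le r/2$. Using a point of the first kind on each side of $x$ gives $\chi(x)\ge-\Delta-2\zeta$. Next take a point of the second kind in $[x,x+r/6]$ and a point of the first kind in $[x+r/3,x+r/2]$. Extrapolating by concavity gives $\chi(x)\le\Delta+4\zeta$.

Thus $|\chi|\le\Delta+4\zeta$ on $[y-r/2,y+r/2]$. At $x=y$ this bounds $|\log\{g(y)/f(y)\}|$. It also gives $\Delta_g(y,r/2)\le4(\Delta+4\zeta)$ and $g(y)\gtrsim1$, which bound $\rho(g,y;d)$. ∎

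### B.4 Proof of Lemma 1

Write $P=P_a$, $\lambda=\lambda_n$ and $t=n\lambda^2\ge3$. Let $D(J)$ be the summand in $\widehat P_a(J)$. The usual doubly robust identity gives
$$|\mathbb ED(J)-P(J)|=\big|\mathbb E\big[(\pi_a/\widehat\pi_a-1)(\Phi_a-\widehat\Phi_a)(J\mid\mathbf X)\big]\big|\le\varepsilon\delta\{P(J)^{1/2}+\lambda\}.\tag{17}$$
We have $|D(J)|\le K$. Since $\|\Phi_a(J\mid\cdot)\|^2\le P(J)$, (E2) also gives $\|D(J)\|\le3K\{P(J)^{1/2}+\lambda\}$.

Let $\bar D$ be the positive random measure obtained by changing the minus sign in $D$ to a plus sign. It dominates $|D|$ and has total mass at most $3K$. Cut the line at no more than $n-1$ points so that each remaining open cell has $\mathbb E\bar D$-mass at most $3K/n$. There are at most $2n^2$ intervals that are unions of cells and cut points.

By Bernstein's inequality, each such interval satisfies
$$|(\mathbb P_n-\mathbb E)D(J)|\le\sqrt2\,\lambda\|D(J)\|+\tfrac43K\lambda^2$$
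with probability at least $1-2e^{-t}$. By a Chernoff bound, each open cell $E$ satisfies $\mathbb P_n\bar D(E)\le3K(t+2)/n$ with probability at least $1-e^{-t}$. On that event, $(\mathbb P_n+\mathbb E)\bar D(E)\le6K\lambda^2$.

An arbitrary interval differs from the largest such union inside it by parts of at most two open cells. Hence, simultaneously for all intervals,
$$|(\mathbb P_n-\mathbb E)D(J)|\le18K\lambda\{P(J)^{1/2}+\lambda\}.\tag{18}$$
Together, (17) and (18) give (1).

By (I3), the probability that no unit with $A_i=a$ has an outcome at or below the $K\lambda^2$ quantile of $P$ is at most $(1-\lambda^2)^n\le e^{-t}$. The upper tail is treated in the same way. The total failure probability is at most $(4n^2+n+2)e^{-t}\le\alpha$. ∎

### B.5 Proof of Theorem 2

We work on the event of Lemma 1. By Markov's inequality, at a further cost of $\alpha$ we may assume that $|Y_{\min}|$ and $|Y_{\max}|$ are at most $(n/\alpha)^{1/q}$.

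Let $F$ and $G$ be the distribution functions of $P=P_a$ and $Q=\widehat P_a^c$, and let $G_0$ be the function from (S1). Isotonic regression preserves order and fixes nondecreasing functions. Hence any right-continuous nondecreasing bounds on $G_0$ also bound $G$ on $[Y_{\min},Y_{\max})$.

**The interval bound.** By (17) and (18), the signed measure $\widehat P_a$ satisfies (2) with $(d,b)=(d_n,0)$. Under the stronger form of (E2), it satisfies (2) with $(d,b)=(18K\lambda_n,\varepsilon\delta)$. In either case, write the right side of (2) as $\omega(P(J))$.

Fix $m\ge d^2$. By concavity, $\omega(x)\le\kappa_0+\kappa_1x$ with $\kappa_0=\omega(m)$ and $\kappa_1=\omega'(m)\le1$. The truncation in (S1) changes values by at most $\kappa_0$. So, for each $x\in[-\infty,\infty]$, the function $G_0$ lies between the nondecreasing functions
$$F+(G_0-F)(x)\pm\{3\kappa_0+\kappa_1|F-F(x)|\}.$$
The same is true of $G$ on the observed range. Outside this range, $|G-F|\le2K\lambda_n^2$.

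Let $J$ be an interval. If both its endpoints are in the range, take $x$ to be one of them; otherwise take $x=\pm\infty$. This gives
$$|Q(J)-P(J)|\lesssim\kappa_0+\kappa_1P(J).$$
Choosing $m=\max\{P(J),d^2\}$ shows that $Q$ satisfies (2) with $d$ and $b$ multiplied by a constant.

**The tail term.** By (1), $G_0$ lies between the nondecreasing functions
$$\{F-d_n(F^{1/2}+\lambda_n)\}_+\quad\text{and}\quad F+d_n(F^{1/2}+\lambda_n).$$
The corresponding statement holds for $1-F$.

Put $w_0=\min(F,1-F)$. On the observed range, $|G-F|\le d_n(w_0^{1/2}+\lambda_n)$. Outside it, $|G-F|=w_0\le d_nw_0^{1/2}$. Since $2w\ge\max(w_0,|G-F|)$, it follows that
$$z^2\lesssim\min(d_n^2,|G-F|).$$

For finite $q$, we have $w_0(y)\le|y|^{-q}$. Since $q>2$,
$$\int z^2\lesssim\int\min(d_n^2,\,d_n|y|^{-q/2})\,dy+d_n\lambda_nn^{1/q}\lesssim\tau_n^2.$$
For $q=\infty$, the function $z$ vanishes outside $[-1,1]$, and the same bound holds.

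Thus $T(P,Q)\lesssim\tau_n$. By (15) and (5), $\sigma(Q)\ge\sigma(P)/2$, so $Q\in\mathcal P_1$. Both statements now follow from Corollary 1, because $\varepsilon\delta\le\tau_n$ and $\rho(f,y;Cd)\le C\rho(f,y;d)$ for $C\ge1$. ∎

### B.6 Proof of Theorem 3

(a) On the event of Lemma 1, $P_a\in\mathcal C_n$, which proves coverage. On this event, every $Q\in\mathcal C_n$ satisfies
$$|P_a(J)-Q(J)|\le d_n\{P_a(J)^{1/2}+Q(J)^{1/2}+2d_n\}.$$
Hence $|P_a(J)^{1/2}-Q(J)^{1/2}|\le2d_n$. This gives (2) with $(d,b)=(4d_n,0)$, and it also gives $|z|\le4d_n$.

Both distributions satisfy the moment bound. So $z(y)^2\le4|y|^{-q}$ for finite $q$, while $z$ vanishes outside $[-1,1]$ for $q=\infty$. It follows that $T(P_a,Q)\lesssim d_n^{1-1/q}$. Applying Corollary 1 to every $Q\in\mathcal C_n$ proves the width bound.

(b) We work on the event of Section B.5, with $P$ and $Q$ as defined there. By (5) and (15), $\mathcal B_\beta(\widehat p_{a,n})\subset\mathcal B_{\beta/2}(p_a)$. The second inequality is then the bound on $\rho(g,y;d)$ in Corollary 1.

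For the first inequality, (2) with $b=0$ implies $P(J)^{1/2}\le Q(J)^{1/2}+2d$. Thus (2) also holds with $P$ and $Q$ exchanged, up to a constant. Moreover, $T(Q,P)\le\sqrt2\,T(P,Q)$. Apply Corollary 1 with the roles of $P$ and $Q$ reversed. ∎

### B.7 Proof of Theorem 4

The following lemma uses the fine-scale mixture method of Robins et al. (2009) and Balakrishnan, Kennedy and Wasserman (2023). Put $c_0=1/20$, and assume that $\varepsilon\le c_0$.

**Lemma 4.** *Let $dQ/dP=1+u$. If $\sup|u|\le c_0$ and $\sup|u|\int|u|\,dP\le c_0^2d^2$, then $Q$ is confusable with $P$.*

*Proof.* The hypothesis gives $\|u\|_{L_2(P)}\le c_0d$.

Suppose first that $\varepsilon\delta<n^{-1/2}$. Take $\pi_a=1/2$ and $\Phi_a=Q$. Since $\|u\|_{L_2(P)}\le2c_0n^{-1/2}\le2c_0\delta$, the Cauchy–Schwarz inequality gives (E2). The $\chi^2$ divergence from the reference law is at most $2c_0^2/n$ per observation. The $n$-fold laws are therefore within total variation distance $1/4$.

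Now suppose that $\varepsilon\delta\ge n^{-1/2}$. Put
$$m=\int|u|\,dP,\qquad s=4\max(\sup|u|,\varepsilon)\le\tfrac15,\qquad\theta=\frac{\varepsilon^2}{2s^2}\le\tfrac1{32}.$$
The hypothesis implies $sm\le\varepsilon^2$. Define three types of unit as follows.

| Probability | Propensity | Outcome density with respect to $P$ |
|---|---|---|
| $\theta$ | $(1+s)/2$ | $1+(u_--m/2)/(\theta s)$ |
| $\theta$ | $(1-s)/2$ | $1+(u_+-m/2)/(\theta s)$ |
| $1-2\theta$ | $1/2$ | $1+\{u-(\lvert u\rvert-m)/s\}/(1-2\theta)$ |

All three densities integrate to one. The first two are nonnegative because $sm\le\varepsilon^2$, and the third because $\sup|u|\le s/4$.

The average of the three densities is $1+u$, so the counterfactual law is $Q$. Their average weighted by the propensities is $(1+u+u_--u_+)/2=1/2$. Thus $(A,Y)$ has its reference law when the type is hidden.

Put $N(J)=\int_J|u|\,dP+mP(J)$. Direct calculation gives
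$$\|\pi_a/\widehat\pi_a-1\|=\varepsilon,\qquad\|\widehat\Phi_a(J\mid\cdot)-\Phi_a(J\mid\cdot)\|\le3N(J)/\varepsilon.\tag{19}$$
Since $N(J)\le2\|u\|_{L_2(P)}P(J)^{1/2}\le4c_0\varepsilon\delta P(J)^{1/2}$ and $Q\ge0.95P$, condition (E2) holds.

Finally, we make the type a function of $\mathbf X$. Divide $[0,1]$ into $M$ equal cells. Lay out the three types in their stated proportions within each cell, and rotate each cell cyclically by an independent uniform amount. Every realization has counterfactual law $Q$ and satisfies (19).

When the covariates fall in distinct cells, the types are independent draws from the table. The mixture is therefore within total variation distance $n^2/M$ of the $n$-fold reference law. Take $M\ge4n^2$. ∎

*Proof of (a).* Choose units in which $\max f=1$, and put $\varphi=\log f$. If $\chi$ is concave and $v=(\varphi-\chi)_+$, then
$$\varphi-\theta v=(1-\theta)\varphi+\theta\min(\varphi,\chi)$$
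is concave for every $\theta\in[0,1]$. Put $r_0=\beta/4$.

Suppose first that $\Delta_f(y,r_0)\sqrt{r_0}\ge d$. Choose $r\le r_0$ such that $\Delta=\Delta_f(y,r)$ satisfies $\Delta\sqrt r=d$. Then $\rho(f,y;d)\lesssim\Delta$, and $\Delta\le1$ by (3).

Let $\chi$ be the affine function that agrees with $\varphi$ at $y\pm r$. Then $v$ is supported in $[y-r,y+r]$, with $0\le v\le\Delta$ and $v(y)=\Delta/2$. Take $g\propto fe^{-\theta v}$. By Jensen's inequality,
$$\log\{f(y)/g(y)\}\ge\theta\Delta/2-2\theta r\Delta\ge\theta\Delta/4 .$$
For $u=g/f-1$, we have $\sup|u|\lesssim\theta\Delta$ and $\int|u|f\lesssim\theta\Delta r$. Lemma 4 applies when $\theta$ is a small constant.

Otherwise $\rho(f,y;d)\lesssim d$. With $c_\beta$ as in (4), define, for $s\in\{0,c_\beta\}$,
$$\chi_s(x)=\varphi(y)-1-s|x-y|,\qquad v_s=(\varphi-\chi_s)_+.$$
Both functions $v_s$ are bounded by a constant, and both equal $1$ at $y$. Their difference $v_{c_\beta}-v_0$ is nonnegative. By (3), it equals $c_\beta|x-y|$ on a neighborhood of $y$ of fixed size.

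One of the two functions therefore satisfies $|v_s(y)-\int v_sf|\gtrsim1$. For this function, take $g\propto fe^{-\theta dv_s}$ with a small constant $\theta$. Then $|\log\{g(y)/f(y)\}|\gtrsim\theta d$ and $\sup|g/f-1|\lesssim\theta d$. Lemma 4 applies again.

*Proof of (b).* We adapt the example of Barber and Samworth (2021). For $R\ge1/2$, let $P_{\gamma,R}$ put mass $(1-\gamma)/2$ at each of $\pm1/4$ and mass $\gamma/2$ at each of $\pm R$. By symmetry, its projection has the form
$$f(x)=f(0)\exp\{-S(|x|-1/4)_+\},\qquad|x|\le R,$$
for some $S\ge0$.

Put $\zeta=\gamma(R-1/4)$ and let $\zeta\to0$. The convex order gives $\int(|x|-1/4)_+f\le\zeta$. This forces $f(0)\gtrsim1$ and then $S\to\infty$. Hence $\pm1/4$ are knots, and the inequality is an equality by (6). This equality and the normalization of $f$ give
$$2f(0)S^{-2}\{1+o(1)\}=\zeta,\qquad f(0)\big[\tfrac12+2S^{-1}\{1+o(1)\}\big]=1.$$
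Consequently, uniformly in $R\ge1/2$,
$$f(0)=2-4\sqrt\zeta\,\{1+o(1)\}.\tag{20}$$

Take $P=P_{\gamma,R}$ and $Q=P_{(1+c_0)\gamma,R}$, with $\gamma=d^2/2$ and $R=\gamma^{-1/q}/2$. Both satisfy (I4). We have $\sup|u|=c_0$ and $\int|u|\,dP=2c_0\gamma$, so Lemma 4 applies. By (20), the projections differ on $[-1/4,1/4]$ by an amount of order $\sqrt{\gamma R}$, which is of order $d^{1-1/q}$.

*Proof of (c).* Use the same pair with $R=1/2$ and $\gamma=\varepsilon\delta$. Since $\delta\le\varepsilon$, the condition $sm\le\varepsilon^2$ holds. The three-type construction in Lemma 4 is therefore valid.

We have $N(J)\le2m=4c_0\varepsilon\delta$, so the outcome error in (19) is at most $\delta$. By (20), the projections differ by an amount of order $\sqrt{\varepsilon\delta}$. ∎

## References

Bahadur, R. R. and Savage, L. J. (1956). The nonexistence of certain statistical procedures in nonparametric problems. *Ann. Math. Statist.* 27.

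Balabdaoui, F., Jankowski, H., Rufibach, K. and Pavlides, M. (2013). Asymptotics of the discrete log-concave maximum likelihood estimator and related applications. *J. R. Stat. Soc. B* 75.

Balabdaoui, F., Rufibach, K. and Wellner, J. A. (2009). Limit distribution theory for maximum likelihood estimation of a log-concave density. *Ann. Statist.* 37.

Balakrishnan, S., Kennedy, E. H. and Wasserman, L. (2023). The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116.

Barber, R. F. and Samworth, R. J. (2021). Local continuity of log-concave projection, with applications to estimation under model misspecification. *Bernoulli* 27. Results are numbered as in arXiv:2002.06117.

Cai, T. T., Low, M. G. and Xia, Y. (2013). Adaptive confidence intervals for regression functions under shape constraints. *Ann. Statist.* 41.

Ciesielski, Z. (1963). Properties of the orthonormal Franklin system. *Studia Math.* 23.

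Dümbgen, L. and Rufibach, K. (2009). Maximum likelihood estimation of a log-concave density and its distribution function: basic properties and uniform consistency. *Bernoulli* 15.

Dümbgen, L., Samworth, R. and Schuhmacher, D. (2011). Approximation by log-concave distributions, with applications to regression. *Ann. Statist.* 39.

Groeneboom, P. and Jongbloed, G. (2010). Generalized continuous isotonic regression. *Statist. Probab. Lett.* 80.

Ham, D., Westling, T. and Doss, C. R. (2024). Doubly robust estimation and inference for a log-concave counterfactual density. arXiv:2403.19917.

Hengartner, N. W. and Stark, P. B. (1995). Finite-sample confidence envelopes for shape-restricted densities. *Ann. Statist.* 23.

Jankowski, H. (2014). Convergence of linear functionals of the Grenander estimator under misspecification. *Ann. Statist.* 42.

Jin, J. and Syrgkanis, V. (2024). Structure-agnostic optimality of doubly robust learning for treatment effect estimation. arXiv:2402.14264.

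Kennedy, E. H., Balakrishnan, S. and Wasserman, L. (2023). Semiparametric counterfactual density estimation. *Biometrika* 110.

Kim, A. K. H., Guntuboyina, A. and Samworth, R. J. (2018). Adaptation in log-concave density estimation. *Ann. Statist.* 46.

Low, M. G. (1997). On nonparametric confidence intervals. *Ann. Statist.* 25.

Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. *Electron. J. Stat.* 3.

Walther, G., Ali, A., Shen, X. and Boyd, S. (2022). Confidence bands for a log-concave density. *J. Comput. Graph. Statist.* 31.

Yang, F. and Barber, R. F. (2019). Contraction and uniform convergence of isotonic regression. *Electron. J. Stat.* 13.
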